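# A Necessary and Sufficient Condition for Finite-time Stability of Random Nonlinear Systems with Diffusive Growth

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper characterizes global finite-time stability in probability for a class of systems $\dot x=f(x)+g(x)\xi(t)$ in dimension at least two. The noise-free system is assumed globally finite-time stable, with a drift that dominates the noise near the origin. At infinity, the gain is sublinear, the drift is at most of the order of the Itô correction, and bracket and controllability conditions hold. The colored noise belongs to a Markov class that includes nondegenerate filtered white noise and finite Markov chains. We prove that the system is finite-time stable if and only if an associated white-noise diffusion is recurrent, and we give an equivalent Lyapunov condition. Neither the intensity nor the correlation time has to be small. From large initial states, every moment of the settling time is comparable to the same moment of the return time of the diffusion. For homogeneous systems we find the exact order of the settling-time tail. We also show that, for a repelling homogeneous drift, stabilization by white noise survives in the white-noise limit exactly when a stability index is at least two.

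## I. INTRODUCTION

Sliding mode controllers and exact observers rely on convergence in finite time. The deterministic Lyapunov theory is given in [1]. It was carried over to stochastic differential equations (SDE) in [2, 3], developed for homogeneous SDE in [4], and relaxed in [5, 6].

A physical disturbance has a positive correlation time, and leads to a random differential equation (RDE)

$$\dot x=f(x)+g(x)\xi(t).\tag{1}$$

A stability theory for RDE was built by Wu [7]. Sanjari and Tahmasebi [8] began the study of their finite-time stability. Part of their motivation was to avoid the Hessian term of Itô's formula and the choice between the Itô and Stratonovich integrals. Their criterion asks for a Lyapunov function with

$$\frac{\partial V}{\partial x}f\le-c_1r(V),\qquad\Big|\frac{\partial V}{\partial x}g\Big|\le c_2r(V),\qquad c_1>2c_2\sqrt K,\tag{2}$$

where $K$ bounds $E|\xi(t)|^2$. This treats the noise as an adversary, and gives no information when the gain outgrows the drift. It leaves open which noises such a system tolerates, and whether a white-noise analysis is valid for it.

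We answer these questions under Assumptions 1–3 below. They require a stable drift that dominates near the origin, diffusive growth and controllability at infinity, and a nondegenerate, rapidly mixing Markov noise. One particular white-noise model then decides finite-time stability exactly, at every correlation time and in all critical cases (Theorem 1). For large initial states, it also determines all moments of the settling time up to constants. In general this model is neither the Itô nor the Stratonovich equation. Corollary 1 and Theorem 2 treat homogeneous systems with stable and repelling drift, respectively.

The closest earlier results are those of Blankenship and Papanicolaou [9] and Kushner [10]. They transfer a strict Lyapunov inequality from the limiting diffusion to the RDE when the correlation time is small. We use their perturbed test functions. At a fixed correlation time, Gerencsér and Rásonyi [11] prove geometric ergodicity of discrete-time systems with a dissipative drift and a bounded gain. Georgiou et al. [12] classify recurrence of zero-drift random walks whose radial and total variances converge. Theorem 1 needs no small parameter, strict inequality or radial structure, and to our knowledge it is new.

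The proof compares Green operators, in the spirit of [13, 14]. Its main estimate adapts Dubins' upcrossing inequality [15]. The passage to moments follows Burkholder's good-$\lambda$ method [16].

Section II describes the systems and the problem. Section III contains the theorems and their proofs. Section IV gives examples, and Section V concludes.

**Notation**: Vector fields act on functions as derivations, so $fu=\frac{\partial u}{\partial x}f$. The columns of $g$ are $g_1,\dots,g_l$. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Given weights $d_i>0$, let $\delta_\lambda=\mathrm{diag}(\lambda^{d_1},\dots,\lambda^{d_n})$. The homogeneous norm $\rho$ is defined by $|\delta_{1/\rho(x)}x|=1$ and $\rho(0)=0$. It is smooth off the origin, and $\rho(\delta_\lambda x)=\lambda\rho(x)$.

## II. SYSTEM DESCRIPTION AND PROBLEM STATEMENT

Consider (1) with $x\in\mathbb R^n$, $n\ge2$, and $\xi\in\mathbb R^l$. The functions $f,g$ are continuous, locally Lipschitz off the origin, and vanish at the origin.

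**Assumption 1** (noise-free stability): The origin of $\dot x=f(x)$ is globally asymptotically stable. Near the origin there is a positive definite $C^1$ function $V$ with

$$fV\le-r(V),\qquad |g_kV|=o(r(V))\quad\text{as }x\to0,$$

where $r$ is continuous and positive on $(0,\infty)$ and $\int_0^1dv/r(v)<\infty$.

**Assumption 2** (diffusive growth): The functions $f,g$ are smooth outside a ball. As $\lambda\to\infty$, the rescaled fields

$$f^\lambda=\lambda^2\delta_\lambda^{-1}f\circ\delta_\lambda,\qquad g^\lambda=\lambda\delta_\lambda^{-1}g\circ\delta_\lambda$$

stay bounded in $C^\infty_{\rm loc}(\mathbb R^n\setminus\{0\})$. Every subsequential limit $(\bar f,\bar g)$ has two properties:

1. The fields $\partial_t+\bar f,\bar g_1,\dots,\bar g_l$ and their iterated brackets span $\mathbb R^{n+1}$ at each $x\ne0$.
2. The system $\dot x=\bar f(x)+\bar g(x)u$ is controllable within $\mathbb R^n\setminus\{0\}$ by piecewise continuous inputs.

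**Remark 1**: For equal weights $d_i=1/\mu$, the growth condition reads $|D^kg|\le C_k|x|^{1-\mu-k}$ and $|D^kf|\le C_k|x|^{1-2\mu-k}$. Properties 1 and 2 hold if every $\bar g$ has rank $n$. They also hold for a limit that is a chain of integrators with a nonvanishing scalar gain in its last equation. The rescaled fields need not converge.

Let $\xi(t)=\xi(z_t)$, where $z$ is a time-homogeneous, right-continuous strong Markov process. For a function $F$ of $(x,z)$, write $\mathcal AF=h$ if, from every initial state, $F(x(t),z_t)-\int_0^th\,ds$ is a càdlàg local martingale. Write $\mathcal AF\le h$ or $\mathcal AF\ge h$ if it is a local supermartingale or submartingale.

**Assumption 3** (noise): There are functions $\omega\ge1$, $\chi_k$, $\psi_{hk}$ of $z$, and a matrix $a$ with $a+a^T$ positive definite, such that:

1. $\mathcal A\chi_k=-\xi_k$, $\ \mathcal A\psi_{hk}=a_{hk}-\xi_h\chi_k$, and $|\xi|^2+|\chi|^2+|\psi|^2\le\omega$.
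2. For each integer $k\ge1$, $E\omega(z_0)^k<\infty$ and $\mathcal A\omega^k\le-c_k\omega^k+C_k$.
3. For each $D$ there are $D',t_1>0$ such that, for all $L>t_1$ and $\beta>0$,

$$\inf_{\omega(z)\le D}P_z\Big\{\sup_{t\le L}\omega(z_t)\le D',\ \sup_{t_1\le t\le L}\Big|\int_{t_1}^t\xi\,ds\Big|\le\beta\Big\}>0.\tag{3}$$

**Remark 2**: Two standard noise models satisfy Assumption 3.

The first is filtered white noise, $\xi=C_0z$ with $dz=Az\,dt+B_0\,dw$. Here $A$ is Hurwitz, $(A,B_0)$ is controllable, and $C_0A^{-1}B_0$ has full row rank. Then $\chi$ is linear, $\psi$ is quadratic, and $\omega=C(1+z^TQz)^2$ for a Lyapunov matrix $Q$ of $A$. Condition (3) follows by steering $z$ to zero.

The second is a centered function, with linearly independent components, of a finite irreducible Markov chain. Here $\omega$ is constant, and (3) holds because the chain can cycle rapidly through its states.

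In both cases, in the stationary regime,

$$a_{hk}=\int_0^\infty E\{\xi_h(0)\xi_k(s)\}\,ds.$$

**Definition 1**: The settling time is $T_0=\inf\{t:x(t)=0\}$. The origin is *globally finite-time stable in probability* if:

(I) For every $x_0$, almost surely $T_0<\infty$ and $x(t)=0$ for $t\ge T_0$.

(II) For each $\beta>0$ there is a class-$\mathcal K$ function $\kappa$ with $P\{\sup_t|x(t)|\le\kappa(|x_0|)\}\ge1-\beta$ for all $x_0$.

**Lemma 1**: Under Assumptions 1–3, solutions of (1) are global and unique in forward time. As $x_0\to0$, $\sup_t|x(t)|\to0$ in probability. For every set $\mathcal C=\{\rho\le R,\ \omega\le D\}$,

$$\sup_{x,z}E_{x,z}\int_0^{T_0}1_{\mathcal C}\,dt<\infty.\tag{4}$$

**Proof:** Assumption 2 gives

$$|\dot\rho|\le C\omega\quad\text{on }\{\rho\ge1\},\tag{5}$$

so there is no explosion. For each $D'$, Assumption 1 gives a sublevel neighborhood $\{V<v\}$ of the origin in which $\dot V\le-r(V)/2$ as long as $|\xi|\le D'$. The paths of $\xi$ are locally bounded. Hence solutions cannot leave the origin, and the first two assertions follow.

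Start in $\mathcal C$ and consider the event in (3). By (5), $x(t_1)$ lies in a fixed ball. All noise-free solutions from that ball are in $\{V<v/2\}$ after a fixed time. If $\beta$ is small, the solution of (1) is then in $\{V<v\}$. This follows from the Arzelà–Ascoli theorem, since bounded inputs whose primitives tend to zero converge weakly to zero. The origin is reached within a further time $2\int_0^vds/r(s)$.

Thus $P_{x,z}\{T_0\le L\}\ge c$ on $\mathcal C$ for some $L$. The strong Markov property bounds (4) by $L/c$. ∎

**Definition 2**: The *white-noise model* of (1) is the diffusion $X$, defined outside a ball, with generator

$$\mathcal L=f+\sum_{h,k}a_{hk}\,g_hg_k.\tag{6}$$

For a radius $R_0$, its return time is $\tau=\inf\{t:\rho(X_t)\le R_0\}$.

Thus $dX=f_0\,dt+g\circ dB$, where $B$ is a Brownian motion with covariance $a+a^T$ and $f_0=f+\frac12\sum a_{hk}[g_h,g_k]$. Such bracket corrections are known from Wong–Zakai limits [17]. The process $\rho(X)$ has bounded drift and diffusion coefficients before $\tau$, so $X$ does not explode.

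We use three classical facts. Let $\mathcal P=\sum_{k\ge1}Y_k^2+Y_0+q$ have smooth coefficients on an open set $O\subset\mathbb R^d$. Suppose that the $Y_k$, $k\ge0$, and their brackets span $\mathbb R^d$.

**(F1)** [18, 19] The operator $\mathcal P$ is hypoelliptic. For $O'\Subset O''\Subset O$,

$$\|u\|_{C^k(O')}\le C\big(\|u\|_{L^1(O'')}+\|\mathcal Pu\|_{C^{k+d}(O'')}\big).$$

The subelliptic estimates give a common constant for all operators whose coefficients are close enough to those of $\mathcal P$ in $C^\infty$.

**(F2)** [20, 21] If $u\ge0$ and $\mathcal Pu=0$, the zero set of $u$ is invariant under the forward flow of $Y_0+Z$. Here $Z$ is any smooth combination of the $Y_k$, $k\ge1$, and their brackets.

**(F3)** [22] Suppose that $\partial_t+\mathcal L$ satisfies the bracket condition over a domain. Exit probabilities from that domain are smooth and $\mathcal L$-harmonic. A bounded Green potential $u$ of a smooth function $w\ge0$ is smooth and solves $\mathcal Lu=-w$.

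The problem is to decide when Definition 1 holds, and to estimate $T_0$ from both sides.

## III. MAIN RESULTS

**Theorem 1**: Let Assumptions 1–3 hold, and let $R_0$ be any sufficiently large radius.

**(a)** The following are equivalent:

1. The origin of (1) is globally finite-time stable in probability.
2. $P_x\{\tau<\infty\}=1$ for every $x$.
3. There is a radially unbounded $C^2$ function $W$ with $\mathcal LW\le0$ outside a ball.

If they fail, then $P\{T_0<\infty\}\to0$ as $|x_0|\to\infty$.

**(b)** If they hold, there is $R_1$ with the following property. Let $\Phi$ be continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(2t)\le\Delta\Phi(t)$. Then

$$c\,E_{x_0}\Phi(\tau)\le E\,\Phi(T_0)\le C\,E_{x_0}\Phi(\tau)\qquad\text{for }\rho(x_0)\ge R_1.\tag{7}$$

The constants do not depend on $x_0$, and depend on $\Phi$ only through $\Delta$.

**(c)** $ET_0<\infty$ for every $x_0$ if and only if there is a $C^2$ function $W\ge0$ with $\mathcal LW\le-1$ outside a ball. In that case $ET_0\le CW(x_0)$ for large $|x_0|$.

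**Proof:** We first estimate the time that the diffusion spends in each dyadic shell. We then transfer these estimates to (1) and deduce bounds on $T_0$. Assumption 1 is not used in Steps 1–5.

*Step 1. Estimates on shells.* Put

$$A_i=\{2^{i-1}\le\rho\le2^{i+1}\},\qquad A_i^*=\{2^{i-2}\le\rho\le2^{i+2}\}.$$

Let $\nu_i$ be normalized Lebesgue measure on $A_i^*$. Write $\|u\|_i=\|u\circ\delta_{2^i}\|_{C^3(A_0)}$, and let $[u]_i$ be the same expression without the term of order zero. With $\ell_t=\int_0^t\rho(X_s)^{-2}ds$, define

$$G\phi(x)=E_x\int_0^\tau\phi(X_t)\,dt,\qquad M\phi(x)=E_x\int_0^\tau e^{-\ell_t}\phi(X_t)\,d\ell_t.$$

Thus $M$ is the sub-Markov kernel of $X$ sampled at Poisson times of the clock $\ell$. For $\phi\ge0$ we have $G(\rho^{-2}\phi)=\sum_{k\ge1}M^k\phi$.

We claim that there is $j_0$, with $2^{j_0-2}>R_0$, such that for $i\ge j_0$

$$\|u\|_i\le C\Big(\nu_i(|u|)+\|(\rho^2\mathcal Lu)\circ\delta_{2^i}\|_{C^{n+3}(A_0^*)}\Big),\tag{8}$$

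$$M\phi\ge c\,\nu_i(\phi)\quad\text{on }A_i,\quad\text{for all }\phi\ge0.\tag{9}$$

The process $\delta_\lambda^{-1}X_{\lambda^2t}$ has the generator $\mathcal L^\lambda$ built from $f^\lambda,g^\lambda$. Every sequence $\lambda\to\infty$ has a subsequence along which the coefficients converge. The limit satisfies the bracket condition, both in space and in space-time, because $a+a^T>0$ and $f_0-f$ is a combination of brackets. So (F1) gives (8). By the same compactness, $\partial_t+\mathcal L$ satisfies the bracket condition outside a ball.

For (9), start the rescaled process at $x\in A_0$. Kill it at radius $R_0/\lambda$ and at rate $\rho^{-2}$. Its density $q_x^\lambda(t,y)$ has mass at most one and solves

$$\partial_tq=(\mathcal L^\lambda)^*q-\rho^{-2}q.$$

It suffices to bound $\int_0^\infty q_x^\lambda(t,y)\,dt$ below for $x\in A_0$, $y\in A_0^*$ and large $\lambda$.

Suppose that this integral tends to zero along $(\lambda_k,x_k,y_k)$, with $\lambda_k\to\infty$ and $y_k\to y$. By (F1), a subsequence of the densities converges locally smoothly on $(0,\infty)\times(\mathbb R^n\setminus\{0\})$ to a solution $q\ge0$ of a limit equation. The processes stay in $A_0^*$ for a fixed short time with probability bounded below, so $q\not\equiv0$.

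Fatou's lemma gives $q(t,y)=0$ for all $t$. By (F2), the zero set of $q$ is invariant under $-(\partial_t+\bar f+\bar gu)$ for every constant $u$. By approximation, it is invariant for piecewise continuous $u$. Every point can be steered to $y$, so $q\equiv0$. This contradiction proves (9).

Apply (9) once with an auxiliary killing radius, obtaining an index $j'$, and from now on take $R_0\ge2^{j'}$. The sampled process can move one shell inward at each step with probability at least $c$. So for every $R'$ there is $k$ with $M^k1\le1-c^k$ on $\{\rho\le R'\}$. It follows that

$$\sup_xG1_{\{\rho\le R'\}}(x)<\infty\quad\text{for every }R'.\tag{10}$$

*Step 2. An upcrossing inequality.* Take a smooth partition of unity $\eta_j=\eta(2^{-j}\rho)$, where $\eta\ge0$ has compact support in $(1/2,2)$. For $j\ge j_0$ set

$$w_j=\rho^{-2}\eta_j,\qquad u_j=Gw_j,\qquad m_j=\sup u_j=\max_{A_j}u_j.$$

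By (10) and (F3), $u_j$ is bounded and smooth, and $\mathcal Lu_j=-w_j$. For $i,j\ge j_0$ we have

$$\|u_j\|_i\le C\min_{A_i}u_j,\qquad u_{j+1}\asymp u_j,\qquad m_j\ge c.\tag{11}$$

Indeed, $u_j=M\eta_j+Mu_j\ge c\,\nu_i(\eta_j+u_j)$ on $A_i$. Also, either $\eta_j$ vanishes on $A_i^*$, or $|i-j|\le2$ and $\nu_i(\eta_j)\ge c$. With (8), this proves the first and third claims. The second follows from $M\eta_{j\pm1}\ge c\eta_j$.

The main estimate is

$$u_i(x)\,[u_j]_i\le Cu_j(x)\qquad(i,j\ge j_0).\tag{12}$$

To prove it, put $s=\nu_i(u_j)$ and $v=\min(u_j,s)$. Then $Mv\le v$. Where $u_j\ge s$ we have $v-Mv\ge M(s-u_j)^+$. Where $u_j<s$ we have $v-Mv\ge M(u_j-s)^+$. The two positive parts have the same $\nu_i$-integral, so (9) gives

$$v-Mv\ge c\,\nu_i(|u_j-s|)\,\eta_i.$$

Apply $M^k$ and sum over $k\ge1$. This yields $\nu_i(|u_j-s|)\,u_i\le Cu_j$. By (8),

$$[u_j]_i\le C\nu_i(|u_j-s|)+C1_{\{|i-j|\le2\}}.$$

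Since $u_i\asymp u_j$ for $|i-j|\le2$, (12) follows.

*Step 3. Occupation times of the random system.* Let $R=2^J$, where $J>j_0$ will be large. In this step, constants are independent of $J$ unless they carry the subscript $R$. Shell indices are at least $J$.

Fix $x_*$ with $\rho(x_*)=R$, and put $b_j=u_j(x_*)$. Iterating (11) gives an integer $N_0$, independent of $J$, such that

$$2^{-N_0i}b_j\le\min_{A_i}u_j,\qquad\|u_j\|_i\le2^{N_0i}b_j,\qquad m_i\le2^{N_0i}.\tag{13}$$

The diffusion hits $A_i$ before $\tau$ with probability at least $u_i/m_i$. Hence $b_ju_i\le2^{2N_0i}u_j$.

Put $\zeta=\sum_{i\ge J}\eta_i$ and $v_j=\zeta u_j+(1-\zeta)b_j$. This function is smooth on $\mathbb R^n$, equals $u_j$ for $\rho\ge R$, and is comparable to $b_j$ for $\rho\le2R$. Let

$$N=2N_0+4,\qquad e_{ij}=2^{-i/2}[u_j]_i+2^{-(N-2)i}b_j.$$

By (12) and the preceding bound,

$$\sum_ie_{ij}v_i(x)\le CR^{-1/2}v_j(x)\qquad\text{for all }x\in\mathbb R^n.\tag{14}$$

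To control large values of the noise, set $\bar\rho=\max(\rho,R)$ and

$$\Psi_k=\min\big(\omega^{4kN}\bar\rho^{-N},\ \omega^{2kN}\big)\quad(k=1,2),\qquad\Psi=\Psi_1.$$

The first entry is the minimum when $\omega^{2k}\le\bar\rho$. There (5) gives $|\dot{\bar\rho}|/\bar\rho\le CR^{-1/2}$. Elsewhere $\omega^{2kN}\ge R^N$. By the Meyer–Tanaka formula, the drift of a minimum is at most that of the active entry. So Assumption 3 gives, for large $R$,

$$\mathcal A\Psi_k\le-c\Psi_k+C\bar\rho^{-N}.\tag{15}$$

For smooth $u$, define the perturbed test function

$$\tilde u=u+\sum_k\chi_k\,g_ku+\sum_{h,k}\psi_{hk}\,g_hg_ku.$$

The product rule and Assumption 3 give

$$\mathcal A\tilde u=\mathcal Lu+\sum_k\chi_k\,fg_ku+\sum_{h,k}\psi_{hk}\Big(f+\sum_s\xi_sg_s\Big)g_hg_ku.$$

By scaling, on $A_i$,

$$|\tilde u-u|\le C\omega2^{-i}[u]_i,\qquad|\mathcal A\tilde u-\mathcal Lu|\le C\omega2^{-3i}[u]_i.$$

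If $\omega^2\le\bar\rho$, then $\omega\le C2^{i/2}$. Otherwise $\Psi=\omega^{2N}$, and (13) gives $\omega\|v_j\|_i\le Cb_j\Psi$. Therefore

$$|\tilde v_j-v_j|\le CR^{-1/2}v_j+Cb_j\Psi,$$

$$|\mathcal A\tilde v_j+w_j|\le C\sum_ie_{ij}w_i+Cb_j\Psi\qquad\text{on }\{\rho>R\}.$$

On $\{\rho\le R\}$ we have $|\mathcal A\tilde v_j+w_j|\le Cb_j\omega$ and $\Psi\ge R^{-N}\omega^{2N}$. So there $C\omega\le\Psi$ outside a set $\mathcal C=\{\rho\le R,\ \omega\le D_R\}$.

Put $U_j^\pm=\tilde v_j\pm\Lambda b_j\Psi$. Choose first $\Lambda$ and then $R$ large. Using (15), we obtain

$$\tfrac12v_j\le U_j^+\le2v_j+Cb_j\Psi,\qquad\tfrac12v_j-Cb_j\Psi\le U_j^-\le2v_j,\tag{16}$$

$$\mathcal AU_j^+\le-w_j-b_j\Psi+C\sum_ie_{ij}w_i+C_Rb_j1_{\mathcal C},\tag{17}$$

$$\mathcal AU_j^-\ge-w_j-C\sum_ie_{ij}w_i\qquad\text{on }\{\rho>R\}.\tag{18}$$

Fix an initial state $(x,z)$ and a stopping time $\sigma\le T_0$. Write

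$$n_j=E\int_0^\sigma w_j\,dt,\qquad\theta=E\int_0^\sigma1_{\mathcal C}\,dt,\qquad y_j=v_j(x)+b_j\big(\Psi(x,z)+C_R\theta\big).$$

We claim that, for large $R$,

$$E[v_j(x(\sigma));\sigma<\infty]+n_j+b_jE\int_0^\sigma\Psi\,dt\le Cy_j.\tag{19}$$

First let $\sigma$ be bounded, with $\rho$ bounded up to $\sigma$. Only finitely many $n_i$ are nonzero, so $\Gamma=\max_in_i/y_i$ is finite. By (16) and (17), the left side of (19) is at most $Cy_j+C\sum_ie_{ij}n_i$. Apply (14) at $x$ and at $0$, where $v_i(0)=b_i$. This gives

$$\sum_ie_{ij}n_i\le C\Gamma R^{-1/2}y_j.$$

Hence $\Gamma\le C+CR^{-1/2}\Gamma$, and $\Gamma\le C$ for large $R$. This proves (19) for such $\sigma$. Localization and Fatou's lemma give the general case.

We now fix $R$, large enough also that the expected integral of the error term in (18) is at most $y_j/4$. From here on, constants may depend on $R$. Define

$$S=\inf\{t:\rho(x(t))\le R\},\qquad\sigma_j=\inf\{t:\rho(x(t))\ge2^{j-1}\}.$$

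Note that $S\le T_0$, and that $\theta=0$ whenever $\sigma\le S$.

*Step 4. The transient case.* Suppose that $P_x\{\tau=\infty\}>0$ for some $x$. Since $u_J$ is a finite potential, $E_x[u_J(X_t);t<\tau]\to0$. By (10), $P_x\{t<\tau,\ \rho(X_t)\le R'\}$ is integrable in $t$ for every $R'$. Thus $u_J$ takes arbitrarily small values arbitrarily far out.

By (11), $u_J$ is small on the whole $\rho$-sphere through such a point. By the strong Markov property, it is small outside that sphere. So $u_J\to0$ at infinity. Now (19), with $\sigma=S$ and $j=J$, gives

$$P\{T_0<\infty\}\le P\{S<\infty\}\le Cu_J(x_0)+CE\Psi(x_0,z_0)\longrightarrow0.$$

This proves $1\Rightarrow2$ and the last assertion of (a).

*Step 5. Lower bounds in the recurrent case.* Assume condition 2. Let $\pi_j(x)$ be the probability that $X$ visits $\{\rho\ge2^{j-1}\}$ before $\tau$. Then $\pi_j(x)\downarrow0$. The diffusion crosses every shell on its way inward, so (11) gives

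$$u_j\asymp m_j\pi_j\quad\text{on }\{\rho\ge R\},\qquad v_j\ge cb_j\quad\text{everywhere}.\tag{20}$$

Define the time scales

$$\Theta_j=\sum_{i=J}^j4^im_i,\qquad\Theta_{J-1}=0.$$

By (11), $c4^j\le\Theta_j$ and $\Theta_{j+1}\le C\Theta_j$ for $j\ge J$. Let $1_j$ be the indicator of $\{\rho\le2^{j+1}\}$. Then

$$\sum_{i=J}^j4^{i-1}w_i\le1_j\le R^N\Psi+\sum_{i=J}^{j+1}4^{i+1}w_i.\tag{21}$$

Write $\hat G\phi(x,z)=E_{x,z}\int_0^S\phi\,dt$. From (19)–(21),

$$\begin{aligned}P_{x,z}\{\sigma_j<S\}&\le C(1+\Psi)\,v_j/m_j,&\hat Gw_j&\le Cm_j(1+\Psi),\\ \hat G\Psi&\le C(1+\Psi),&\hat G1_j&\le C\Theta_j(1+\Psi).\end{aligned}\tag{22}$$

The first bound shows that the path is bounded up to $S$. The last then gives $S<\infty$ almost surely.

We claim that there is $R_1$ such that, if $\rho(x)\ge R_1$ and $\omega(z)^8\le\rho(x)$, then for all $j\ge J$

$$P_{x,z}\{\sigma_j<S\}\ge c\pi_j(x),\qquad P_{x,z}\{S\ge c\Theta_j\}\ge c\pi_j(x).\tag{23}$$

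The local submartingale in (18), stopped at $S$, is bounded above by an integrable variable. Optional stopping and (16) give

$$\hat Gw_j\ge\tfrac14u_j-Cb_j(1+\Psi).$$

Let $J'\ge J+2$, $j\ge J'$ and $\rho(x)\ge2^{J'-1}$. Stopping the diffusion on $A_{J'}$ gives

$$b_j\le\pi_{J'}(x_*)\max_{A_{J'}}u_j\le C\pi_{J'}(x_*)\,u_j(x).$$

We can therefore fix $J'$ so that

$$\hat Gw_j\ge\tfrac18u_j\qquad\text{if }j\ge J',\quad\rho\ge2^{J'-1},\quad\Psi\le1.\tag{24}$$

Take $(x,z)$ as in the claim, so that $\Psi\le\Psi_2\le1$ initially. Let $B_j$ be the event that $\sigma_j<S$ and $\Psi\le1$ at time $\sigma_j$. Where $\Psi>1$ we have $\omega^4>\bar\rho$, and so $\Psi\le\bar\rho^{-N/2}\Psi_2$. By (15), (22) and $\bar\rho^{-N}\le\Psi$, the mean of $\Psi_2$ at time $\sigma_j\wedge S$ is at most $C$.

Since $w_j$ vanishes before $\sigma_j$, the strong Markov property gives, for $j\ge J'$,

$$c\pi_j(x)\le\frac{\hat Gw_j(x,z)}{m_j}\le CE\big[1+\Psi(x(\sigma_j),z_{\sigma_j});\sigma_j<S\big]\le CP(B_j)+C2^{-jN/2}.$$

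By (13) and (20), $\pi_j(x)\ge c2^{-N_0j}$. Since $N/2>N_0$, there is $J''\ge J'$ such that $P(B_j)\ge c\pi_j(x)$ for $j\ge J''$.

Now start from a state with $\rho\ge2^{j-1}$ and $\Psi\le1$, and let $Y=\int_0^S1_j\,dt$. By (20), (21) and (24), $EY\ge c\Theta_j$. By (22),

$$EY^2=2\hat G(1_j\hat G1_j)\le C\Theta_j(\hat G1_j+\hat G\Psi)\le C\Theta_j^2.$$

The Paley–Zygmund inequality gives $P\{Y\ge c\Theta_j\}\ge c$. This proves (23) for $j\ge J''$. If $R_1\ge2^{J''}$, then $\pi_{J''}(x)=1$, and smaller $j$ follow from the case $j=J''$.

*Step 6. Stability and moments.* By Lemma 1, $\theta\le C$ for every $\sigma\le T_0$. So (22) also holds with $S$ replaced by $T_0$, and $T_0<\infty$ almost surely. Since $v_j/m_j\to0$ uniformly on bounded sets, $\sup_t|x(t)|$ is tight for bounded $x_0$. Together with Lemma 1, this gives (II). Thus $2\Rightarrow1$.

Enlarge $R_1$ so that $P\{\omega(z_0)^8\le R_1\}\ge1/2$, and take $\rho(x_0)\ge R_1$. Let $\Theta$ be a random variable with

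$$P\{\Theta>t\}=\pi_j(x_0)\qquad\text{for }\Theta_{j-1}\le t<\Theta_j.$$

By (23),

$$P\{T_0>ct\}\ge cP\{\Theta>t\}.\tag{25}$$

We next prove, for all $t>0$ and $0<\beta<1$, that

$$P\{T_0>4t\}\le CP\{\Theta>\beta t\}+C\beta\big(P\{T_0>t\}+e^{-ct}\big).\tag{26}$$

Choose $j$ with $\Theta_{j-1}\le\beta t<\Theta_j$. The case $j=J$ is trivial. Otherwise $\Theta_j\le C\beta t$, and $P\{\sigma_j<T_0\}\le C\pi_j(x_0)$.

On $\{T_0>4t,\ \sigma_j\ge T_0\}$ we have $\int_{2t}^{T_0}1_j\,ds\ge2t$. By (22) at time $2t$, this event has probability at most

$$C\beta\,E\big[1+\Psi(x(2t),z_{2t});T_0>2t\big].$$

Apply (15) on $[0,t]$ and then on $[t,2t]$. It bounds the last expectation by $CP\{T_0>t\}+Ce^{-ct}$. This proves (26).

We may assume that $\Phi$ is bounded, since truncation preserves $\Delta$. Integrating (26) against $d\Phi(t)$ gives

$$\Delta^{-2}E\Phi(T_0)\le CE\Phi(\Theta/\beta)+C\beta E\Phi(T_0)+C_\Delta\Phi(1).$$

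Choose $\beta$ small, and recall that $\Theta\ge\Theta_J$. With (25), we obtain $E\Phi(T_0)\asymp E\Phi(\Theta)$.

For the diffusion, (10) and (20) give $G1_j\le C\Theta_j$ everywhere and $G1_j\ge c\Theta_j$ on $\{\rho\ge2^{j-1}\}$. The same arguments, without $\Psi$, prove (25) and (26) for $\tau$. Hence $E_{x_0}\Phi(\tau)\asymp E\Phi(\Theta)$, and (b) follows.

If $\rho(x_0)<R_1$, then $v_j(x_0)\le Cv_j(x_1)$ for any $x_1$ with $\rho(x_1)=R_1$. So the proof of the upper bound gives

$$E\Phi(T_0)\le CE_{x_1}\Phi(\tau).\tag{27}$$

*Step 7. Lyapunov functions.* Under condition 2, choose $j_k\uparrow\infty$ with $b_{j_k}/m_{j_k}\le2^{-k}$. By (13), $W=\sum_ku_{j_k}/m_{j_k}$ converges locally in $C^3$ on $\{\rho\ge R\}$, and $\mathcal LW\le0$. By (20), $W\to\infty$ at infinity. Thus $2\Rightarrow3$.

Under condition 3, enlarge $R_0$ so that $W\ge0$ and $\mathcal LW\le0$ on $\{\rho\ge R_0\}$. Then $W(X_{t\wedge\tau})$ is a nonnegative supermartingale, so $X$ is bounded up to $\tau$. By (10), $\tau<\infty$. This gives condition 1, which does not involve $R_0$.

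If $W\ge0$ and $\mathcal LW\le-1$, the same enlargement gives $E_x\tau\le W(x)$, and (7) and (27) apply. Conversely, let $ET_0$ always be finite. By Step 4 and (7), $E_x\tau<\infty$ for large $|x|$. The series $W=\sum_{j\ge J}4^{j+1}u_j$ is at most $16E_x\tau$. By (13), it converges locally in $C^3$, and $\mathcal LW\le-1$ on $\{\rho\ge R\}$. This proves (c). ∎

**Remark 3**: The criterion depends on the noise only through $a$. This matrix does not change when $\xi(t)$ is replaced by $\varepsilon^{-1}\xi(t/\varepsilon^2)$, although the mean square is multiplied by $\varepsilon^{-2}$. When every $\bar g$ has rank $n$, no function satisfies (2) globally, because $f=gu$ with $|u|=O(1/\rho)$. Conversely, Theorem 1 does not cover the drift-dominated examples of [8].

We call the system *homogeneous* if $f,g$ are smooth off the origin, all $d_i>2$, and $f^\lambda=f$, $g^\lambda=g$ for every $\lambda>0$. Then $X$ is defined until it reaches the origin. The operator $\rho^2\mathcal L$ induces a diffusion on $\{\rho=1\}$. The next lemma adapts Khasminskii's formula [23] and the stability index of [24].

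**Lemma 2**: For a homogeneous system satisfying Assumptions 2 and 3, the induced diffusion has a unique invariant probability $\mu$. Put

$$\gamma=\int\rho^2\mathcal L(\log\rho)\,d\mu.$$

Condition 2 of Theorem 1 holds if and only if $\gamma\le0$. If $\gamma<0$, there is an index $p\in(0,\infty)$ with

$$P_x\{\sup_t\rho(X_t)\ge h\}\asymp(\rho(x)/h)^p\qquad(h\ge\rho(x)>0).\tag{28}$$

For large $\rho(x)$ and $2^j\ge\rho(x)$:

- If $\gamma<0$, then $\pi_j(x)\asymp(\rho(x)/2^j)^p$, $m_j\asymp1$ and $\Theta_j\asymp4^j$.
- If $\gamma=0$, then $\pi_j(x)\asymp j^{-1}\log\rho(x)$ and $\log\Theta_j\asymp j$.

**Proof:** By (9), the resolvent $M_\circ$ of the induced diffusion satisfies Doeblin's condition. So $\mu$ is unique, and

$$\varphi=\sum_{k\ge1}M_\circ^k(\rho^2\mathcal L\log\rho-\gamma)$$

converges uniformly. Extend $\varphi$ to be invariant under dilations. The function $H=\log\rho+\varphi$ solves $\rho^2\mathcal LH=\gamma$, and is smooth by (F1). Hence

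$$\rho^2\mathcal Le^{\beta H}=\big(\beta\gamma+O(\beta^2)\big)e^{\beta H}.$$

If $\gamma>0$, a small negative $\beta$ gives a positive supersolution that vanishes at infinity. So condition 2 fails. If $\gamma\le0$, it holds by the argument of Step 7 with $W=H+C$.

If $\gamma=0$, optional stopping for $H(X)$ gives the estimate of $\pi_j$. Also $c4^j\le\Theta_j\le C^j$.

If $\gamma<0$, a small positive $\beta$ gives $u_j\le C2^{-\beta j}e^{\beta H}$, so $m_j\asymp1$. Let $q_k$ be the largest probability of reaching $\{\rho=2^k\}$ from $\{\rho=1\}$. By scaling, (8) and (9), the smallest such probability is at least $cq_k>0$. Therefore

$$cq_kq_{k'}\le q_{k+k'}\le q_kq_{k'}.$$

Fekete's lemma gives $q_k\asymp2^{-pk}$, and the supermartingale $e^{\beta H(X)}$ shows that $p\ge\beta$. This proves (28). Killing at radius $R_0$ lowers the probability in (28) by at most $C(R_0/h)^p$, which gives the estimate of $\pi_j$. ∎

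**Corollary 1**: Let a homogeneous system satisfy Assumptions 2 and 3, and let $\dot x=f(x)$ be asymptotically stable. Then (1) is globally finite-time stable in probability if and only if $\gamma\le0$. For large $\rho(x_0)$ and all $t\ge\rho(x_0)^2$,

$$P\{T_0>t\}\asymp\begin{cases}\big(\rho(x_0)^2/t\big)^{p/2},&\gamma<0,\\[2pt]\log\rho(x_0)/\log t,&\gamma=0.\end{cases}$$

**Proof:** By [25], $f$ has a homogeneous $C^1$ Lyapunov function $V\asymp\rho^k$. It satisfies $fV\le-c\rho^{k-2}$ and $|gV|\le C\rho^{k-1}$. So Assumption 1 holds with $r(v)=cv^{1-2/k}$.

Lemma 2 gives the stability criterion and the tail of $\Theta$. The lower bounds follow from (25). The upper bounds follow from $P\{T_0>t\}\le E\Phi(T_0)\le CE\Phi(\Theta)$ with $\Phi(s)=\min(s/t,1)^m$. Take $m>p/2$ if $\gamma<0$, and $m=1$ if $\gamma=0$. ∎

If $\gamma<0$, the white-noise model absorbed at the origin is itself finite-time stable. Stability follows from (28). The lifetime $\int\rho^2d\ell$ is finite because $\log\rho(X)/\ell\to\gamma$. This can happen even when $f$ is repelling, an instance of stabilization by white noise [3, 5]. The next theorem describes the corresponding random system.

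**Theorem 2**: Let a homogeneous system satisfy Assumptions 2 and 3, with $\gamma<0$. Let $\dot x=-f(x)$ be asymptotically stable. The solution of

$$\dot x^\varepsilon=f(x^\varepsilon)+g(x^\varepsilon)\,\varepsilon^{-1}\xi(t/\varepsilon^2),\qquad x^\varepsilon(0)=x_0\ne0,$$

never reaches the origin. Let $\tau_h^\varepsilon$ be its exit time from $\{\rho<h\}$.

**(a)** If $p\ge2$, then $\limsup_{\varepsilon\to0}P\{\tau_h^\varepsilon\le t\}\le C(\rho(x_0)/h)^p$ for all $t,h>0$.

**(b)** If $p<2$, then $E\tau_h^\varepsilon\le Ch^2$ for all $x_0\ne0$ and all $\varepsilon\le h$.

The constant $C$ does not depend on $x_0$, $t$, $h$ or $\varepsilon$.

**Proof:** We have $x^\varepsilon(t)=\delta_\varepsilon x(t/\varepsilon^2)$, where $x$ solves (1) from $\delta_{1/\varepsilon}x_0$. By [25], there is a homogeneous $V\asymp\rho^k$ with $fV\ge c\rho^{k-2}$. For bounded noise, $V^{2/k}$ increases at a rate bounded below near the origin. So the origin is never reached.

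Start in $\mathcal C$ with $x\ne0$. On the event in (3), $x(t_1)$ lies in a fixed compact subset of $\mathbb R^n\setminus\{0\}$. Noise-free solutions from this set tend to infinity uniformly. As in Lemma 1, there is therefore $L$ such that, with probability at least $c$,

$$\rho(x(L))\ge\max(R_1,D'^{\,8}),\qquad\omega(z_L)\le D'.$$

Divide the path into trials. A trial starts at the next visit to $\mathcal C$, runs for time $L$, and then continues until $\rho\le R$. It spends at most time $L$ in $\mathcal C$. By (23) and Lemma 2, it reaches $\{\rho\ge2^{j-1}\}$ with conditional probability at least $c2^{-pj}$. It also lasts at least $c4^j$ with conditional probability at least $c2^{-pj}$. Finally, (20) and (28) give

$$b_i\le C2^{-pi},\qquad v_i\le C\min\{1,(\bar\rho/2^i)^p\}.$$

Let $p<2$ and $\sigma=\sigma_j$. Counting trials gives $\theta\le C2^{pj}$. By (19) and (21),

$$E\sigma_j\le C\sum_{i=J}^{j+1}4^i\big(1+2^{p(j-i)}\big)\le C4^j.$$

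Take the smallest $j>J$ with $2^{j-1}\ge h/\varepsilon$ to obtain (b).

Let $p\ge2$. Let $\theta(s)$ be the supremum, over initial states, of the mean time spent in $\mathcal C$ before $s$. Always $\theta(s)\le s$. If $p=2$, the trial lengths stochastically dominate an i.i.d. sequence with infinite mean. The renewal theorem then gives $\theta(s)=o(s)$.

Choose $j$ with $2^{j-1}\le h/\varepsilon<2^j$, and apply (19) to $\sigma_j\wedge(t/\varepsilon^2)$. For small $\varepsilon$,

$$P\{\tau_h^\varepsilon\le t\}\le Ch^{-p}\Big(\rho(x_0)^p+\varepsilon^p\big(1+\theta(t/\varepsilon^2)\big)\Big).$$

The last term tends to zero, which proves (a). ∎

**Remark 4**: When $p<2$, the stability predicted by the white-noise model is absent for arbitrarily short correlation times. The threshold is the analogue of Cramér's condition for a self-similar Markov process to leave zero continuously [26].

## IV. ILLUSTRATIVE EXAMPLES

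In the first two examples $d_i=3$, so $\rho=|x|^{1/3}$. Put $s=\log|x|$.

**Example 1:** Consider

$$\dot x=-k(\log|x|)\,|x|^{-2/3}x+|x|^{2/3}\xi(t),\qquad x,\xi\in\mathbb R^n.$$

The gain $k$ is bounded below by a positive constant, and is bounded together with all its derivatives. The components of $\xi$ are independent Ornstein–Uhlenbeck processes with covariance $Ke^{-|t|/t_c}$. Assumptions 1–3 hold with $V=|x|^2$ and $a=Kt_cI$. On functions of $s$,

$$\mathcal Lu=|x|^{-2/3}\Big[Kt_c\big(u''+(n-\tfrac43)u'\big)-k(s)u'\Big].$$

By Theorem 1 and the scale function test, the origin is globally finite-time stable in probability exactly when

$$\int_0^\infty\exp\Big(\int_0^s\Big[\frac{k(v)}{Kt_c}-n+\frac43\Big]dv\Big)ds=\infty.$$

For constant $k$, this is $k\ge(n-\frac43)Kt_c$, with equality included. The mean settling time is finite from every initial state exactly when $k>(n-\frac23)Kt_c$. An arbitrarily large mean square is therefore tolerated if $t_c$ is small enough. An arbitrarily small one destroys global stability if $t_c$ is large enough.

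**Example 2:** In polar coordinates $(r,\vartheta)$, consider the homogeneous system

$$\dot r=-kr^{1/3}+r^{2/3}(\xi_1\cos\vartheta+\xi_3\sin\vartheta),\qquad\dot\vartheta=r^{-1/3}(\xi_2\sin\vartheta-\xi_4\cos\vartheta).$$

Let $(\xi_1,\xi_2)$ and $(\xi_3,\xi_4)$ be independent stationary solutions of

$$dz=\begin{pmatrix}-1&-\Omega\\ \Omega&-1\end{pmatrix}z\,dt+\sqrt{2K}\,dw.$$

With $\alpha=K/(1+\Omega^2)$, each block of $a$ has $a_{11}=a_{22}=\alpha$ and $a_{12}=-a_{21}=\alpha\Omega$. On functions of $s$,

$$\mathcal Lu=\alpha r^{-2/3}\Big(u''-\frac{p_*}3u'\Big),\qquad p_*=1+\frac{3k}\alpha-3\Omega.$$

So $\gamma=-\alpha p_*/9$, and $p=p_*$ when $p_*>0$.

Let $k>0$. The choices $\Omega=\pm1$ have the same variance and the same $a+a^T$. They therefore have the same Itô model and the same Stratonovich model. Yet $\Omega=-1$ gives global finite-time stability for every $K$, while $\Omega=1$ gives it exactly for $K\le3k$.

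For small negative $k$, Theorem 2 applies. Case (a) occurs at $\Omega=-1$, and case (b) at $\Omega=0$.

**Example 3:** Theorem 1 does not extend to gains of linear growth. Let $h(r)=r^{2/3}+r$, $k>0$, and

$$\dot x=-k\,h(|x|)^2\,\frac{x}{|x|^2}+h(|x|)\,\xi(t).$$

Take independent symmetric telegraph signals of amplitude $k/(2\sqrt n)$ and correlation time $t_c$. Then $\frac d{dt}|x|\le-\frac k2h(|x|)$, so every solution settles. In the white-noise model, $\log|X|$ has bounded diffusion coefficient, and its drift tends to $k^2t_c(n-1)/(4n)-k$ at infinity. That model is transient when $t_c$ is large.

## V. CONCLUSION

For random nonlinear systems satisfying Assumptions 1–3, global finite-time stability is equivalent to recurrence of the diffusion (6), and to a second-order Lyapunov inequality. The equivalence holds at every correlation time and, for large initial states, extends to all moments of the settling time. For homogeneous systems, one index gives both the tail of the settling time under a stable drift and the validity of stabilization by white noise under a repelling drift. Discontinuous feedback, long-range dependent noise, and noise with no power at zero frequency are not covered.
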